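# What quadratic inference estimates when a functional effect is not constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guha Niyogi and Zhong estimate a constant effect in functional response regression by a quadratic inference function built from $\kappa$ eigenfunctions of pilot residuals. We determine its target when the effect varies over time. For Gaussian covariate and response curves of a common roughness, the estimator performs, up to $O(\kappa^{-1/2})$, one reweighted least squares step from the pilot towards a robust centre of the effect curve. The roughness determines the loss. For diffusion-like curves the step is a smoothed Weiszfeld step, and refitting leads to a smoothed median of the effect curve. For smoother curves, refitting can have arbitrarily many attractors. Whenever the step depends on the pilot to first order, the true asymptotic variance stays bounded below while the reported variance decays like $1/\kappa$. The usual interval then covers the estimator's own limit with probability $O(\kappa^{-1/2})$. This can happen even when every moment condition holds exactly.

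*Keywords:* Functional principal component analysis; Misspecification; Quadratic inference; Varying coefficients.

## 1. Introduction

Longitudinal and functional studies often summarize the relation between covariate and response curves by one coefficient vector. Generalized estimating equations [13] estimate it using a working correlation. The quadratic inference function (QIF) of Qu, Lindsay and Li [14] instead combines the scores generated by several basis matrices. Guha Niyogi and Zhong [7] build these matrices from the eigenfunctions of pilot residuals. They obtain $\sqrt n$-asymptotics in which the estimation of the eigenfunctions has no first-order effect.

A constant effect is usually an approximation, so the behaviour of such methods under misspecification matters. The QIF is a continuously updated generalized method of moments (GMM) criterion [10]. Hall and Inoue [8], Hansen and Lee [9] and Kleibergen and Zhan [12] study misspecified two-step, iterated and continuously updated GMM, respectively; see [1] for a recent review. Kenny et al. [11] show that constant-effect estimators in stepped wedge trials can weight time-varying effects negatively. Datta and Stein [5] identify a constant slope between Gaussian fields through the irregular parts of their covariances.

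Two issues are left open by this work: (1) the general theory defines the target only implicitly, for a fixed list of moments; and (2) the moments of [7] depend on the pilot, because any variation in the effect enters the residual covariance. The applications in [7] raise both issues. One regresses hourly particulate concentrations on other pollutants over a month, during which the coefficients may well change. In the other, on brain imaging, the slope in one region moves from $0.1647$ to $0.1648$ while its standard error falls from $0.0104$ to $0.0001$ (all multiplied by 100).

We therefore ask: *when the effect is not constant, what does the eigenfunction QIF estimate, and does it forget its pilot?* We answer this for curves of a common roughness. First, the target is an explicit average of the effect curve, with weights that depend on the pilot. Second, refitting minimizes a robust loss, which is convex for all effect curves exactly when the data are at least as rough as diffusions. Third, the usual standard error can be too small by a factor of order at least $\sqrt\kappa$.

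The main tool is an equidistribution theorem for individual eigenfunctions of nonstationary covariance kernels, with a summable error (Lemma 3). Eigenvalue asymptotics for such kernels go back to Birman and Solomyak [2]. Finer eigenfunction asymptotics are known for Sturm–Liouville problems and for particular processes such as fractional Brownian motion [4]. Our proof uses the commutator method familiar from Rellich–Pohozaev identities [15] and semiclassical analysis [18], and needs no explicit solution of the eigenproblem.

Section 2 describes the model and estimator. Section 3 states the results, Section 4 works out two examples, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Functional response model and estimation procedure

### 2.1. Basic model

Let $z_1,\dots,z_n$ be independent copies of a centred continuous process $z(t)=(x(t)^\top,y(t))^\top\in\mathbb R^{p+1}$, $t\in[0,1]$. Write $\Gamma(s,t)=\mathbb E\,z(s)z(t)^\top$. Fix $\gamma>0$, not an even integer, and put
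$$\alpha=1+\gamma,\qquad q=1/\alpha,\qquad r=\alpha/2 .$$
Let $\mathcal K$ be the class of kernels
$$K(s,t)=F(s,t)+c_\gamma B(s,t)|s-t|^\gamma,\qquad F,B\in C^\infty([0,1]^2),$$
where $c_\gamma=(-1)^{\lceil\gamma/2\rceil}/2$. The *local coefficient* $K^\circ(t)=B(t,t)$ is determined by $K$.

We take the entries of $\Gamma$ in $\mathcal K$ and write $A(t)=\Gamma^\circ(t)$. For $\gamma<2$ this gives $\operatorname{Var}\{z(t+h)-z(t)\}\sim A(t)|h|^\gamma$, so $\gamma=1$ is the roughness of a diffusion. Define the effect curve and the local noise level by
$$\beta(t)=A_{xx}^{-1}A_{xy},\qquad \sigma^2(t)=A_{yy}-A_{yx}A_{xx}^{-1}A_{xy}.$$
The first is a time-dependent version of the ratio used in [5]. In the varying-coefficient model
$$y(t)=x(t)^\top\beta(t)+e(t),\qquad e\text{ independent of }x,\tag{1}$$
it is the usual coefficient function. We do not assume (1).

### 2.2. The QIF based on residual eigenfunctions

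For a pilot value $b\in\mathbb R^p$, let $R_b$ be the covariance kernel of $y-x^\top b$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_k$. Its local coefficient is
$$v_b(t)=\sigma^2(t)+\{\beta(t)-b\}^\top A_{xx}(t)\{\beta(t)-b\}.$$
The moment vector $g(\theta)$ stacks the blocks
$$g_k(\theta)=\lambda_k^{-1}\Big(\int x\phi_k\Big)\int(y-x^\top\theta)\phi_k,\qquad k=1,\dots,\kappa .\tag{2}$$
With $\mu(\theta)=\mathbb Eg(\theta)$ and $\Sigma(\theta)=\operatorname{Var}g(\theta)$, the population criterion is
$$S_\kappa(\theta)=\mu(\theta)^\top\Sigma(\theta)^{-1}\mu(\theta).$$
The factors $\lambda_k^{-1}$ cancel in this criterion and in its sample version. They serve only as a normalization.

### 2.3. Estimation of eigenfunctions

Given an estimator $\hat\Gamma$, let $\hat\phi_k$ be the leading eigenfunctions of $\hat R_b=(-b^\top,1)\hat\Gamma(-b^\top,1)^\top$. Local linear smoothing of residual products at a given bandwidth, as in [7], has this form. Define $\hat g_i(\theta)$ by using $z_i$ and $\hat\phi_k$ in (2) and integrating against a measure $\pi_i$. This is Lebesgue measure for fully observed curves, and otherwise the empirical measure of $m_i$ observation times.

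Put $\bar g=n^{-1}\sum_i\hat g_i$ and $\hat C=n^{-1}\sum_i\hat g_i\hat g_i^\top$. The estimator of [7] is
$$\hat\beta_\kappa(b)\in\arg\min_{\theta\in\mathbb R^p}Q(\theta),\qquad Q=n\,\bar g^\top\hat C^{-1}\bar g .$$
The usual QIF estimate of its asymptotic variance [14] is $\hat V=\{(\partial_\theta\bar g)^\top\hat C^{-1}\partial_\theta\bar g\}^{-1}$, evaluated at the minimizer.

Let $\hat\Sigma=\hat C-\bar g\bar g^\top$ and $\hat S=\bar g^\top\hat\Sigma^{-1}\bar g$. The Sherman–Morrison formula gives $Q/n=\hat S/(1+\hat S)$, so $Q$ and $\hat S$ have the same minimizers.

## 3. Asymptotic properties

Let $\|\cdot\|_u$ be the norm of the Sobolev space $H^u(\mathbb R)$. Functions on $[0,1]$ are extended by zero. The signs $\lesssim$ and $\asymp$ hide constants that do not depend on $k$, $\kappa$ or $n$. For symmetric matrices they refer to the positive semidefinite order. We use the following conditions.

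- **(C1)** The process $z$ is Gaussian, the entries of $\Gamma$ lie in $\mathcal K$, and $A(t)$ is positive definite on $[0,1]$.
- **(C2)** $\operatorname{Var}\int f^\top z\gtrsim\|f\|_{-r}^2$ for all $f\in L^2([0,1];\mathbb R^{p+1})$.
- **(C3)** $\hat\Gamma(s,t)=\hat\Gamma(t,s)^\top$, and $\sup|\hat\Gamma-\Gamma|\to0$ in probability. Either the curves are fully observed, or $\min_im_i\to\infty$ and the times are equally spaced or i.i.d. uniform, independently of the curves.

**Remark 1.** Let $\zeta$ have independent stationary Gaussian Matérn coordinates of smoothness $\gamma/2$. Their covariances lie in $\mathcal K$, and their spectral densities are of order $(1+\omega^2)^{-r}$. Hence (C1) and (C2) hold for $z=H(t)\zeta+z_0$, where $H$ is any smooth invertible matrix function and $z_0$ is an independent Gaussian process with smooth covariance. This includes (1) with any smooth $\beta(\cdot)$. The case $\gamma=1$ gives Ornstein–Uhlenbeck processes.

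Define
$$\Phi(b)=\int_0^1v_b^{\,q},\qquad \Psi(b)=\Big(\int_0^1v_b^{\,q-1}A_{xx}\Big)^{-1}\int_0^1v_b^{\,q-1}A_{xx}\,\beta .\tag{3}$$
The map $\Psi$ is one step of iteratively reweighted least squares for the loss $\Phi$. The first theorem identifies it as the target.

**Theorem 1.** *Assume (C1) and (C2), and let $\mathcal B\subset\mathbb R^p$ be compact. There are $C$ and $\kappa_*$ such that the following hold for every $b\in\mathcal B$ and every choice of eigenfunctions of $R_b$.*

*(a) The equation $\mathbb Eg_k(\theta)=0$ has a unique root $\theta_k$, and $\sum_{k\ge1}|\theta_k-\Psi(b)|\le C$.*

*(b) For $\kappa\ge\kappa_*$, the criterion $S_\kappa$ has a unique minimizer $\beta_\kappa(b)$ on $\mathbb R^p$, and*
$$|\beta_\kappa(b)-\Psi(b)|\le C\kappa^{-1/2},\qquad \min S_\kappa\le C .$$

**Remark 2.** For $p=1$, the value $\Psi(b)$ is an average of $\beta(t)$ with positive weights. Times at which the effect agrees with the pilot are favoured. The proof also gives $S_\kappa(\theta)\asymp\kappa$ for every fixed $\theta\ne\Psi(b)$ and large $\kappa$. Adding eigenfunctions therefore sharpens the criterion without limit, while its measure of lack of fit stays bounded.

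The next theorem concerns the estimator itself. Part (a) is uniform in the pilot, so it allows pilots computed from the same data.

**Theorem 2.** *Assume (C1) and (C2).*

*(a) Under (C3), for each compact $\mathcal B$ there are $C$ and $\kappa_*$ such that, for every fixed $\kappa\ge\kappa_*$,*
$$\mathbb P\Big\{\sup_{b\in\mathcal B}|\hat\beta_\kappa(b)-\Psi(b)|\le C\kappa^{-1/2}\Big\}\to1 .$$

*(b) Suppose that the curves are fully observed and that $R_b$ has simple eigenvalues. Let the pilot $\tilde\beta$ satisfy $\|\hat R_{\tilde\beta}-R_b\|_{\rm op}=O_P(\delta_n)$, with $\hat R_{\tilde\beta}$ symmetric and $\delta_n\ge n^{-1/2}$. If $\kappa\to\infty$ and $\delta_n\kappa^{3+3\gamma/2}\to0$, then $\hat\beta_\kappa(\tilde\beta)=\Psi(b)+O_P(\kappa^{-1/2})$.*

One may try to remove the dependence on the pilot by refitting, that is, by setting $b^{(j+1)}=\hat\beta_\kappa(b^{(j)})$.

**Theorem 3.** *Assume (C1)–(C3).*

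*(a) Let $b_*$ be a local minimizer of $\Phi$ with positive definite Hessian. There are a neighbourhood $\mathcal U$ of $b_*$ and constants $C$, $\kappa_*$ and $\rho<1$ such that, for fixed $\kappa\ge\kappa_*$, with probability tending to one,*
$$|b^{(j)}-b_*|\le C(\rho^j+\kappa^{-1/2})\qquad\text{for all }j\ge0\text{ and }b^{(0)}\in\mathcal U .$$

*(b) If $\gamma\le1$, then $\Phi$ is strictly convex, exactly one such $b_*$ exists, and $\mathcal U$ can contain any given bounded set.*

*(c) For every $\gamma>1$ and every integer $M$, some model (1) has at least $M$ such points $b_*$.*

**Remark 3.** Let $A_{xx}=I$ and let $\sigma$ be constant. Then
$$\Phi(b)=\int_0^1\{\sigma^2+|\beta(t)-b|^2\}^{1/(1+\gamma)}dt .$$
For $\gamma=1$, the map $\Psi$ is the smoothed form of Weiszfeld's algorithm [17]. As $\sigma\to0$, the loss converges uniformly to $\int|\beta(t)-b|\,dt$. Every limit point of $b_*$ is then a spatial median of the effect curve.

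A single step behaves differently. If $p=1$, $\gamma\ge1$ and $b=\beta(t_0)$ for some $t_0$, then $\Psi(b)\to b$ as $\sigma\to0$. Indeed, the total weight in (3) is at least $\int\{\sigma^2+C(t-t_0)^2\}^{q-1}dt\to\infty$, while the weight of $\{|\beta-b|>\varepsilon\}$ stays bounded. In this limit the method confirms any pilot in the range of the effect curve.

The last theorem compares the true and reported variances.

**Theorem 4.** *Assume (C1) and (C2). Let the curves be fully observed and let $\hat\Gamma(s,t)=n^{-1}\sum_iz_i(s)z_i(t)^\top$. Let $\tilde\beta$ be the least squares pilot, with limit $b_0$ and asymptotic variance $V_0$. Suppose that $R_{b_0}$ has simple eigenvalues. For every sufficiently large fixed $\kappa$,*
$$\sqrt n\{\hat\beta_\kappa(\tilde\beta)-\beta_\kappa(b_0)\}\xrightarrow{d}\mathcal N(0,V_\kappa),\qquad \hat V\xrightarrow{P}W_\kappa\asymp\kappa^{-1}I .$$
*For every $u\in\mathbb R^p$,*
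$$\liminf_{\kappa\to\infty}u^\top V_\kappa u\ \ge\ u^\top\Psi'(b_0)V_0\Psi'(b_0)^\top u .\tag{4}$$
*If $\Psi'(b_0)^\top u\ne0$, the Wald interval based on $\hat V$, at any fixed level, covers $u^\top\beta_\kappa(b_0)$ with limiting probability $O(\kappa^{-1/2})$.*

**Remark 4.** By Lemma 4, at most finitely many eigenvalues can fail to be simple. If the effect is constant, then $\Psi$ is constant and the right side of (4) vanishes.

## 4. Analytic examples

Take model (1) with $p=1$. Let $x$ and $e$ be independent Ornstein–Uhlenbeck processes with covariance $e^{-|s-t|}$. Then $\gamma=1$, $v_b=2\{1+(\beta-b)^2\}$ and $b_0=\int\beta$.

### 4.1. Refitting can reverse the sign

Let $\beta(t)=\delta(t^3-3/16)$. Its mean is $\delta/16$ and its median is $-\delta/16$. After rescaling by $\delta$, Remark 3 gives
$$\Psi(b_0)/\delta\to1/16,\qquad b_*/\delta\to-1/16\qquad(\delta\to\infty).$$
For large $\delta$, and then large $\kappa$ and $n$, the estimator of [7] is positive while its iterates eventually become negative.

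### 4.2. Undercoverage with exactly valid moments

Let $\beta(t)=b_0+\delta(2t-1)$ with $\delta>0$. Then
$$R_{b_0}(s,t)=e^{-|s-t|}\{1+\delta^2(2s-1)(2t-1)\}.$$
Its eigenvalues are simple for all $\delta$ outside a discrete set. To see this, restrict $\delta$ to a bounded interval containing zero. The constants in Lemma 4 are uniform there, so all gaps from some index $k_0$ onwards are positive. The discriminant of the first $k_0$ eigenvalues is then analytic in $\delta$. It is nonzero at $\delta=0$, where the Ornstein–Uhlenbeck eigenvalues are simple.

Fix $\delta$ outside this set. The kernel is invariant under reflection about $1/2$, so each $\phi_k$ is even or odd about that point. Consequently
$$\lambda_k\,\mathbb Eg_k(b_0)=\delta\iint\phi_k(s)\phi_k(t)e^{-|s-t|}(2t-1)\,ds\,dt=0 .$$
All the moment conditions hold, and the estimator is consistent for the average effect $b_0$.

However, integrating (3) gives
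$$\Psi(b_0+w)=b_0+w+\frac{\sqrt{1+(\delta-w)^2}-\sqrt{1+(\delta+w)^2}}{\operatorname{arsinh}(\delta-w)+\operatorname{arsinh}(\delta+w)},$$
and hence
$$\Psi'(b_0)=1-\frac{\delta}{\sqrt{1+\delta^2}\,\operatorname{arsinh}\delta}>0 .$$
This is about $0.20$, $0.48$ and $0.67$ for $\delta=1,3,10$. By Theorem 4, the estimator retains at least this fraction of the least squares standard deviation as $\kappa\to\infty$. Its reported standard deviation tends to zero, and so does the coverage of its interval for the average effect.

## 5. Discussion

The dependence on the pilot comes from using residual eigenfunctions, and it can be removed. The proof of Theorem 1 applies to the eigenfunctions of any symmetric $R\in\mathcal K$ with $R^\circ>0$ that satisfies (A.1) below. One replaces $v_b$ by $R^\circ$ in (3). In particular, if the covariates are stationary, the eigenfunctions of $\operatorname{tr}\Gamma_{xx}$ give the limit $\int_0^1\beta(t)\,dt$.

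Our conditions require centred Gaussian curves of a common roughness, observed without measurement error. They exclude intercepts and smooth covariates, including those in the imaging example of [7]. The theorems of [7] assume a constant effect and covariates much smoother than the errors, so they concern a different regime. We do not claim that the rate $\kappa^{-1/2}$ or the growth condition in Theorem 2(b) is sharp. In Theorem 4, $n$ tends to infinity before $\kappa$.

## Appendix A. Preliminary definitions and operator bounds

Write $K(f,g)=\iint K(s,t)f(s)g(t)\,ds\,dt$, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ pairing. Call $K\in\mathcal K$ *negligible* if it is symmetric and $K^\circ=0$. Let $\chi$ be smooth, compactly supported and equal to one on $[-2,2]$.

**Lemma 1.** *Let $K\in\mathcal K$ and $r_1,r_2\ge0$ with $r_1+r_2=\alpha$. Then $|K(f,g)|\lesssim\|f\|_{-r_1}\|g\|_{-r_2}$. If $K$ is negligible, then $|K(f,g)|\lesssim\|f\|_{-r-1}\|g\|_{-r-1}$. The constants are bounded by a fixed multiple of the supremum norms of finitely many derivatives of $F$ and $B$.*

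*Proof.* The Fourier transforms of $\chi(u)|u|^\gamma$ and $\chi(u)$ are $O\{(1+|\omega|)^{-\alpha}\}$. Parseval's identity gives the first bound when $F$ and $B$ are constant. In general, extend $F$ and $B$ to smooth periodic functions on a larger square and expand them in Fourier series. The coefficients decay faster than any power, while multiplication by $e^{i\omega t}$ has norm $O\{(1+|\omega|)^u\}$ on $H^{-u}$. Summing proves the first bound.

If $K$ is negligible, we may take $F$ and $B$ symmetric. A smooth symmetric function that vanishes on the diagonal equals $(s-t)^2$ times a smooth function. The first bound, with $\gamma+2$ in place of $\gamma$, now gives the second. ∎

Fix $b$ and write $R=R_b$ and $v=v_b$. Constants are uniform over compact sets of $b$, except where simple eigenvalues are assumed. By Lemma 1 and (C2),
$$R(f,f)\asymp\|f\|_{-r}^2.\tag{A.1}$$
Thus the $\phi_k$ form a basis of $L^2[0,1]$. Moreover,
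$$\lambda_k\asymp k^{-\alpha},\qquad \|\phi_k\|_{H^1(0,1)}\lesssim k.\tag{A.2}$$
The first statement follows from (A.1), duality and the min–max principle, since the embedding $H^r(0,1)\to L^2$ has singular values of order $k^{-r}$ [6]. For the second, Lemma 1 with $(r_1,r_2)=(\alpha,0)$ shows that $R$ maps $L^2$ boundedly into $H^\alpha(0,1)$. Hence $\|\phi_k\|_{H^\alpha(0,1)}\lesssim\lambda_k^{-1}$, and we interpolate with $L^2$.

Put
$$\psi_k=\lambda_k^{-1/2}\phi_k,\qquad \epsilon_k=\|\psi_k\|_{-r-1},\qquad K_{kl}=K(\psi_k,\psi_l).$$
The $\psi_k$ are orthonormal for the inner product $R$. By Lemma 1 and (A.1), the matrix $(K_{kl})$ is bounded on $\ell^2$ for each $K\in\mathcal K$, and
$$|K_{kl}|\lesssim\epsilon_k\epsilon_l\qquad\text{if }K\text{ is negligible}.\tag{A.3}$$

For $a\in C^\infty[0,1]$, define $L_af=af'+a'f/2$ and
$$\mathcal D_aK=\{a(s)\partial_s+a(t)\partial_t+\tfrac12a'(s)+\tfrac12a'(t)\}K .$$
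We have
$$\{a(s)\partial_s+a(t)\partial_t\}|s-t|^\gamma=\gamma\,\frac{a(s)-a(t)}{s-t}\,|s-t|^\gamma .$$
So $\mathcal D_a$ preserves $\mathcal K$ and symmetry, and
$$(\mathcal D_aK)^\circ=a(K^\circ)'+\alpha a'K^\circ.\tag{A.4}$$
The first derivatives of $R$ are integrable across the diagonal, so $\mathcal D_aR(f,g)=\langle f,L_aRg\rangle+\langle L_aRf,g\rangle$. Integration by parts gives the Rellich-type identity
$$\mathcal D_aR(\phi_k,\phi_l)=(\lambda_k-\lambda_l)\langle L_a\phi_k,\phi_l\rangle+\lambda_l\,[a\phi_k\phi_l]_0^1.\tag{A.5}$$

## Appendix B. Supporting lemmas

**Lemma 2.** *We have $\sum_k\epsilon_k^2\lesssim1$ and $\epsilon_k^2\lesssim k^{-\alpha/(\alpha+1)}$.*

*Proof.* Let $\mathcal F$ be the Fourier transform. By (A.1), the functional $f\mapsto\mathcal Ff(\omega)$ has $R$-norm at most $C\|\chi e^{i\omega\cdot}\|_r\lesssim(1+\omega^2)^{r/2}$. Bessel's inequality gives
$$\sum_k\epsilon_k^2=\int\sum_k|\mathcal F\psi_k(\omega)|^2(1+\omega^2)^{-r-1}d\omega\lesssim\int\frac{d\omega}{1+\omega^2}.$$

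For the second bound we adapt the variational translation argument of Savaré [16]. Let $\mathcal H$ be the closure of $L^2[0,1]$ in $H^{-r}(\mathbb R)$, with inner product $R$ and norm $\|\cdot\|_R$. Fix $f$ with $\|f\|_{r+1}\le1$. There is $u\in\mathcal H$ with $\|u\|_R\lesssim1$ and $R(u,\cdot)=\langle f,\cdot\rangle$.

For $0<h\le1/4$ and $|w|\le1$, the map $U(t)=(1-2h)t+h(1+w)$ sends $[0,1]$ into itself. Let $u_w\in\mathcal H$ be the push-forward of $u$ under $U$, and put $R^U(s,t)=R(Us,Ut)$. Expanding the square gives
$$\|u_w-u\|_R^2=(R^U-R)(u,u)-2\langle f\circ U-f,u\rangle .$$
The kernel $R^U-R$ lies in $\mathcal K$, and each derivative of its two coefficient functions is $O(h)$. Also $\|\chi(f\circ U-f)\|_r\lesssim h$. Lemma 1 therefore gives $\|u_w-u\|_R\lesssim h^{1/2}$.

Average $u_w$ over $w$ against a fixed smooth density supported in $(-1,1)$. The result $u^h$ satisfies $\|u^h-u\|_R\lesssim h^{1/2}$. It is a mollification of $u_0$ at scale $h$, so $\|u^h\|_0\lesssim h^{-r}$. Hence
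$$|\langle f,\psi_k\rangle|=|R(u,\psi_k)|\le\|u-u^h\|_R+\lambda_k^{1/2}\|u^h\|_0\lesssim h^{1/2}+(kh)^{-r}.$$
Choose $h=k^{-\alpha/(\alpha+1)}/4$ and take the supremum over $f$. ∎

**Lemma 3 (equidistribution).** *For symmetric $K\in\mathcal K$, put*
$$\bar K=\frac{\int K^\circ v^{q-1}}{\int v^q},\qquad a(t)=q\,v(t)^{-q}\int_0^t(K^\circ-\bar Kv)\,v^{q-1}.$$
*Then $a(0)=a(1)=0$, and*
$$K=\bar KR+\mathcal D_aR+E\tag{B.1}$$
*with $E$ negligible. Moreover, $K_{kk}-\bar K=E_{kk}$ and $\sum_k|K_{kk}-\bar K|\lesssim1$.*

*Proof.* The choice of $\bar K$ gives $a(1)=0$. Since $(av^q)'=qv^{q-1}(av'+\alpha a'v)$, we have $av'+\alpha a'v=K^\circ-\bar Kv$. By (A.4), the remainder $E$ has zero local coefficient. By (A.5), $\mathcal D_aR(\phi_k,\phi_k)=0$. Hence $K_{kk}=\bar K+E_{kk}$. Summability follows from (A.3) and Lemma 2. ∎

**Lemma 4 (spacing).** *For all sufficiently large $k$, $\lambda_k-\lambda_{k+1}\gtrsim k^{-\alpha-1}$. If all eigenvalues are simple, this holds for every $k$, and*
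$$\lambda_l/|\lambda_k-\lambda_l|\lesssim k/|k-l|\qquad(k\ne l).$$

*Proof.* Take $a(t)=qv(t)^{-q}\int_0^tv^q$, so that $a(0)=0$ and $a(1)>0$. By (A.4), $\mathcal D_aR=R+E$ with $E$ negligible. Identity (A.5) with $l=k$ gives $a(1)\phi_k(1)^2=1+E_{kk}\to1$. With $l=k+1$ it gives
$$(\lambda_k-\lambda_l)\langle L_a\phi_k,\phi_l\rangle=(\lambda_k\lambda_l)^{1/2}E_{kl}-\lambda_la(1)\phi_k(1)\phi_l(1).$$
For large $k$ the right side has absolute value of order $k^{-\alpha}$. By (A.2), $|\langle L_a\phi_k,\phi_l\rangle|\lesssim k$. This proves the gap bound.

If the remaining finitely many gaps are positive, summation gives $|\lambda_k-\lambda_l|\gtrsim|k^{-\alpha}-l^{-\alpha}|$. The last claim follows from $|(l/k)^\alpha-1|\ge|l/k-1|$. ∎

Let $Z$ stack the vectors $\int z\psi_k$, $k\le\kappa$, and put $G=\operatorname{Var}Z$.

**Lemma 5.** *We have $G\asymp I$ and $\Sigma(\theta)\asymp(1+|\theta|^2)I$, uniformly over $\theta\in\mathbb R^p$.*

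*Proof.* For $u_k\in\mathbb R^{p+1}$, Lemma 1, (C2) and (A.1) give
$$\operatorname{Var}\sum_ku_k^\top\!\int z\psi_k\asymp\Big\|\sum_ku_k\psi_k\Big\|_{-r}^2\asymp\sum_k|u_k|^2 .$$
For $w=(w_k)_{k\le\kappa}$ with $w_k\in\mathbb R^p$, write $w^\top g(\theta)=Z^\top P_wZ$. Here $P_w$ is block diagonal, and its $k$th block is the symmetric part of $(w_k^\top,0)^\top(-\theta^\top,1)$. That block has squared Frobenius norm $\{|w_k|^2(1+|\theta|^2)+(w_k^\top\theta)^2\}/2$. Since $Z$ is Gaussian,
$$w^\top\Sigma(\theta)w=2\operatorname{tr}(GP_wGP_w)\asymp\|P_w\|_F^2\asymp(1+|\theta|^2)|w|^2.\tag{B.2}$$
∎

## Appendix C. Proof of Theorem 1

Let $G_k$ be the $k$th diagonal block of $G$. Apply Lemma 3 to the symmetrization of each entry of $\Gamma$. This gives
$$G_k=\bar A+\Delta_k,\qquad \bar A=\frac{\int Av^{q-1}}{\int v^q},\qquad\sum_k\|\Delta_k\|\lesssim1 .$$
Write $\Psi=\Psi(b)$ and $\eta=\theta-\Psi$. By (3), $\bar A_{xy}=\bar A_{xx}\Psi$. Therefore
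$$\mathbb Eg_k(\theta)=d_k-G_k^{xx}\eta,\qquad d_k=\Delta_k^{xy}-\Delta_k^{xx}\Psi .$$
Since $G_k^{xx}\asymp I$ and $\sum_k|d_k|\lesssim1$, part (a) follows.

Stacking these equations gives $\mu=d-J\eta$, with $|d|\lesssim1$ and $J^\top J\asymp\kappa I$. By Lemma 5,
$$c\,\frac{\sqrt\kappa\,|\eta|}{1+|\eta|}-C\ \le\ S_\kappa(\theta)^{1/2}\ \le\ C(1+\sqrt\kappa\,|\eta|).\tag{C.1}$$
Choose $C_1$ large and let $\kappa\ge C_1^2$. Then $S_\kappa(\theta)\ge S_\kappa(\Psi)+1$ whenever $|\eta|\ge C_1\kappa^{-1/2}$. So the minimum is attained inside this ball and is bounded.

On the ball, $|\mu|\lesssim1$. By (B.2), the first two $\theta$-derivatives of $\Sigma$ are bounded there in operator norm. Hence, for large $\kappa$,
$$\nabla^2S_\kappa=2J^\top\Sigma^{-1}J+O(\sqrt\kappa)\asymp\kappa I\tag{C.2}$$
on the ball. This proves uniqueness. ∎

## Appendix D. Proof of Theorem 2

Put
$$\Omega_n=\sup_\theta\left\{\frac{|\bar g(\theta)-\mu(\theta)|}{1+|\theta|}+\frac{\|\hat\Sigma(\theta)-\Sigma(\theta)\|}{(1+|\theta|)^2}\right\}.$$
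If $\Omega_n$ is below a small constant, Lemma 5 shows that $\hat S$ satisfies (C.1) with modified constants. Minimizers of $\hat S$ then exist, and all lie within $C\kappa^{-1/2}$ of $\Psi(b)$.

(a) Consider empirical means of products of two or four coordinates of the scores $\int z_if\,d\pi_i$, with a possibly different $f$ in each factor. For fixed continuous arguments they converge in probability to the population moments with exact integrals, because the quadrature errors tend to zero in $L^4$. As multilinear forms for the supremum norm, they are bounded by $1+n^{-1}\sum_i\|z_i\|_\infty^4$. This has a finite almost sure limit by Fernique's theorem.

By separability, every subsequence has a further subsequence along which two things hold almost surely. The estimator $\hat\Gamma$ converges uniformly, and the forms converge whenever their arguments converge uniformly to continuous functions. Fix such an outcome.

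Suppose that the assertion, with constant $2C$, fails at points $b_n\in\mathcal B$ infinitely often. Pass to a subsequence with $b_n\to b$. Then $\hat R_{b_n}\to R_b$ uniformly and $\hat\lambda_k\to\lambda_k>0$. Hence $\hat\phi_k=\lambda_k^{-1}R_b\hat\phi_k+o(1)$ uniformly. By the Arzelà–Ascoli theorem, along a further subsequence the $\hat\phi_k$, $k\le\kappa$, converge uniformly to leading orthonormal eigenfunctions of $R_b$. For that choice of eigenfunctions, $\Omega_n\to0$. Since $\Psi(b_n)\to\Psi(b)$, this is a contradiction.

(b) For a suitable sign, $\|\hat\phi_k-\phi_k\|_0$ is at most $2\sqrt2$ times the operator norm error divided by the smallest gap adjacent to $\lambda_k$ [3, Lemma 4.3]. By Lemma 4,
$$t_n:=\max_{k\le\kappa}\lambda_k^{-1/2}\|\hat\phi_k-\phi_k\|_0=O_P(\delta_n\kappa^{1+3\alpha/2})=o_P(\kappa^{-1/2}).$$
Replacing $\hat\phi_k$ by $\phi_k$ changes $\hat g_i(\theta)/(1+|\theta|)$ by at most
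$$C\big(t_n\|z_i\|_0|Z_i|+\sqrt\kappa\,t_n^2\|z_i\|_0^2\big),$$
where $Z_i$ is the copy of $Z$ for subject $i$. The root mean square of this bound over $i$ is $O_P(\sqrt\kappa\,t_n)=o_P(1)$.

With the true eigenfunctions, each coefficient of each entry of the polynomials $\bar g(\theta)$ and $\hat\Sigma(\theta)$ has mean squared error $O(1/n)$. These errors contribute $O_P(\kappa/\sqrt n)=o_P(1)$. By the Cauchy–Schwarz inequality, $\Omega_n=o_P(1)$. ∎

## Appendix E. Proof of Theorem 3

(a) Put $M_b=\int v_b^{q-1}A_{xx}$, so that $\nabla\Phi(b)=2qM_b\{b-\Psi(b)\}$. Concavity of $u\mapsto u^q$ gives the usual majorization
$$\Phi(\theta)\le\Phi(b)+q\int v_b^{q-1}(v_\theta-v_b).$$
At $\theta=\Psi(b)$ the integral equals $-\{\Psi(b)-b\}^\top M_b\{\Psi(b)-b\}$. Thus, on compact sets,
$$\Phi(\Psi(b))\le\Phi(b)-c|\nabla\Phi(b)|^2.\tag{E.1}$$

Let $\mathcal B$ be a closed ball about $b_*$ on which $\nabla^2\Phi$ is positive definite. Put $D(b)=\{\Phi(b)-\Phi(b_*)\}^{1/2}$. On $\mathcal B$, this function is Lipschitz and $D(b)\asymp|b-b_*|\asymp|\nabla\Phi(b)|$. Choose $u>0$ so that $\Psi$ maps $\mathcal U=\{b\in\mathcal B:D(b)\le u\}$ into the interior of $\mathcal B$. This is possible because $\Psi$ is continuous and fixes $b_*$.

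By (E.1), $D(\Psi(b))\le\rho D(b)$ on $\mathcal U$ for some $\rho<1$. On the event in Theorem 2(a), for large $\kappa$ and $b^{(j)}\in\mathcal U$,
$$D(b^{(j+1)})\le\rho D(b^{(j)})+C\kappa^{-1/2}\le u .$$
Induction proves (a).

(b) We have
$$\nabla^2v_b^q=2qv_b^{q-2}\{v_bA_{xx}-2(1-q)A_{xx}(\beta-b)(\beta-b)^\top A_{xx}\}.$$
If $q\ge1/2$, the Cauchy–Schwarz inequality bounds this below by $2qv_b^{q-2}\sigma^2A_{xx}$. So $\nabla^2\Phi$ is everywhere positive definite. Also $\Phi(b)\to\infty$ as $|b|\to\infty$. Since $\Psi$ does not increase $\Phi$, any $u$ is admissible in (a) once $\mathcal B$ is large enough.

(c) Take $p=1$, $A_{xx}=1$ and a small constant $\sigma$. First let $\beta$ take the values $1,\dots,M$ on intervals of equal length. Then
$$\Phi(b)=M^{-1}\sum_{j=1}^M\{\sigma^2+(b-j)^2\}^q.$$
On $|b-j|\le\sigma/2$, the $j$th term has second derivative at least $c\sigma^{2q-2}$. Its first derivative at the endpoints is $\pm c'\sigma^{2q-1}$. The other terms have bounded first and second derivatives there. Since $q<1/2$, for small $\sigma$ each such interval contains a nondegenerate local minimum.

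Now approximate $\beta$ in $L^1$ by uniformly bounded smooth functions. The losses converge locally in $C^2$, so the minima persist. Remark 1 supplies the model. ∎

## Appendix F. Proof of Theorem 4

**Step 1: asymptotic linearity.** Let $\mathbf m=(\mathbb Ez^{\otimes2},\mathbb Ez^{\otimes4})$, viewed in a Hilbert space of symmetric tensors. Near the true $\mathbf m$, the least squares coefficient, the first $\kappa$ eigenpairs, and the coefficients of $\mu(\theta)$ and $\Sigma(\theta)$ are smooth functions of $\mathbf m$. By (C.1), (C.2) and the implicit function theorem, so is the global minimizer.

The estimator is this function evaluated at the empirical moments. The central limit theorem and the delta method give asymptotic normality. Let $\iota_\kappa(z)$ be the influence function, so that $V_\kappa=\operatorname{Var}\iota_\kappa$. Since $|\mu|\lesssim1$ at the minimizer,
$$W_\kappa=\{J^\top(\Sigma+\mu\mu^\top)^{-1}J\}^{-1}\asymp\kappa^{-1}I .$$
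The pilot has influence function $\iota_0=(\mathbb E\int xx^\top)^{-1}\int x(y-x^\top b_0)$, which lies in the second Wiener chaos of $z$. Each nonzero linear combination of its coordinates is a nonzero quadratic form in $z$. By (C2), $V_0$ is positive definite.

**Step 2: smooth submodels.** For smooth $f:[0,1]\to\mathbb R^{p+1}$, condition (C2) and the Riesz theorem give a variable $\xi_f$ in the closed linear span of $z$ with $\mathbb E\,\xi_fz=f$. These variables are dense in that span. Indeed, Lemma 1 and (C2) identify the span with $\mathcal H^{p+1}$, and a distribution that annihilates every smooth function is zero. Hence finite sums
$$\ell=\tfrac12\sum_jc_j(\xi_{f_j}^2-\mathbb E\xi_{f_j}^2)$$
are dense in the second chaos.

Fix such an $\ell$ and put $\Gamma_\tau(s,t)=\Gamma(s,t)+\tau\sum_jc_jf_j(s)f_j(t)^\top$. For small $|\tau|$, the corresponding Gaussian law satisfies (C1) and (C2). It has the same $A$, and so the same map $\Psi$. Let $b_\tau$ be its least squares coefficient. We evaluate all population quantities under $\Gamma_\tau$ with pilot $b_\tau$, and use a dot for $d/d\tau$ at zero.

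Isserlis' formula gives $\dot{\mathbf m}=\mathbb E\{(z^{\otimes2},z^{\otimes4})\ell\}$. Therefore
$$\dot\beta_\kappa=\mathbb E\,\iota_\kappa\ell,\qquad\dot b=\mathbb E\,\iota_0\ell.\tag{F.1}$$
We show next that $\dot\beta_\kappa\to\Psi'(b_0)\dot b$. Constants in Steps 3 and 4 may depend on $\ell$.

**Step 3: derivatives of the eigenfunctions.** By Lemma 3, $\dot R=\varrho R+\mathcal D_aR+E$, where $\varrho$ is a constant, $a(0)=a(1)=0$ and $E$ is negligible. Differentiating the eigenvalue equation gives
$$\dot\lambda_k=\dot R(\phi_k,\phi_k),\qquad \langle\dot\phi_k,\phi_l\rangle=\frac{\dot R(\phi_k,\phi_l)}{\lambda_k-\lambda_l}\quad(l\ne k).$$
Also $\langle\dot\phi_k,\phi_k\rangle=\langle L_a\phi_k,\phi_k\rangle=0$. Using (A.5), we obtain in $L^2$
$$\dot\psi_k=L_a\psi_k-\frac\varrho2\psi_k+\sum_lN_{kl}\psi_l,\tag{F.2}$$
where $N_{kk}=-E_{kk}/2$ and $N_{kl}=\lambda_lE_{kl}/(\lambda_k-\lambda_l)$ for $l\ne k$.

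Let $\nu_\kappa$ be one plus the operator norm of the first $\kappa$ rows of $N$. By (A.3) and Lemma 4,
$$|N_{kl}|\lesssim k\epsilon_k\epsilon_l/|k-l|\qquad(l\ne k).$$
The entries with $l=k$, $l\le k/2$ or $l\ge2k$ are $O(\epsilon_k\epsilon_l)$, so they form a matrix of bounded Hilbert–Schmidt norm. By Lemma 2, the other entries in these rows are $O(\kappa^{1/(\alpha+1)}/|k-l|)$, and they have $l<2\kappa$. Bounding their row and column sums gives
$$\nu_\kappa\lesssim\kappa^{1/(\alpha+1)}\log\kappa=o(\sqrt\kappa),\tag{F.3}$$
because $\alpha>1$.

Since $a$ vanishes at the endpoints, $K(L_af,g)+K(f,L_ag)=-\mathcal D_aK(f,g)$ for $f,g\in H^1(0,1)$. For any smooth family $K_\tau\in\mathcal K$, formula (F.2) thus gives
$$\frac d{d\tau}K_{kl}=(\dot K-\mathcal D_aK-\varrho K)_{kl}+\sum_j(N_{kj}K_{jl}+N_{lj}K_{kj}).\tag{F.4}$$
Applying this to the entries of $\Gamma_\tau$ yields $\|\dot G\|\lesssim\nu_\kappa$.

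Each entry of $\Delta_k$ has the form $K_{kk}$ for a negligible kernel $K$, namely the remainder in (B.1). By the explicit formulas in Lemma 3, this kernel depends smoothly on $\tau$. The kernel $\dot K-\mathcal D_aK-\varrho K$ is then also negligible. Hence (F.4), (A.3) and the Cauchy–Schwarz inequality give $\|\dot\Delta_k\|\lesssim\nu_\kappa\epsilon_k$ for $k\le\kappa$. By Lemma 2, $|\dot d|\lesssim\nu_\kappa$.

**Step 4: derivative of the minimizer.** Use the coordinate $\eta=\theta-\Psi(b_\tau)$, so that $\mu=d-J\eta$. At the minimizer, $|\eta|\lesssim\kappa^{-1/2}$ and $|\mu|\lesssim1$. Holding $\eta$ fixed, Step 3 and (B.2) give
$$\|\dot J\|\lesssim\sqrt\kappa\,\nu_\kappa,\qquad |\dot\mu|+\|\dot\Sigma\|+\|\partial_{\eta_j}\dot\Sigma\|\lesssim\nu_\kappa .$$
With $J_j$ the $j$th column of $J$, the first-order conditions are
$$\partial_{\eta_j}S_\kappa=-2J_j^\top\Sigma^{-1}\mu-\mu^\top\Sigma^{-1}(\partial_{\eta_j}\Sigma)\Sigma^{-1}\mu=0 .$$
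The partial $\tau$-derivative of this expression is $O(\sqrt\kappa\,\nu_\kappa)$. Implicit differentiation, (C.2) and (F.3) now give
$$|\dot\beta_\kappa-\Psi'(b_0)\dot b|\lesssim\nu_\kappa/\sqrt\kappa\to0 .$$

**Step 5: conclusion.** By (F.1) and the Cauchy–Schwarz inequality,
$$\liminf_{\kappa\to\infty}(u^\top V_\kappa u)\,\mathbb E\ell^2\ \ge\ \big[\mathbb E\{u^\top\Psi'(b_0)\iota_0\,\ell\}\big]^2 .$$
Let $\ell$ tend to $u^\top\Psi'(b_0)\iota_0$ in $L^2$. This proves (4).

If $\Psi'(b_0)^\top u\ne0$, the right side of (4) is positive. For a normal critical value $c$, the limiting coverage of the Wald interval is then
$$\mathbb P\Big\{|\mathcal N(0,1)|\le c\,\big(u^\top W_\kappa u/u^\top V_\kappa u\big)^{1/2}\Big\}=O(\kappa^{-1/2}).\qquad∎$$

## References

[1] I. Andrews, J. Chen, O. Tecchio, The purpose of an estimator is what it does: misspecification, estimands, and over-identification, arXiv:2508.13076.

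[2] M. Sh. Birman, M. Z. Solomyak, Asymptotic behavior of the spectrum of weakly polar integral operators, *Math. USSR Izv.* 4 (1970).

[3] D. Bosq, *Linear Processes in Function Spaces*, Springer, 2000.

[4] P. Chigansky, M. Kleptsyna, Exact asymptotics in eigenproblems for fractional Brownian covariance operators, *Stochastic Process. Appl.* 128 (2018).

[5] A. Datta, M. L. Stein, Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding, arXiv:2506.09267.

[6] D. E. Edmunds, H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, 1996.

[7] P. Guha Niyogi, P.-S. Zhong, Quadratic inference with dense functional responses, arXiv:2402.13907.

[8] A. R. Hall, A. Inoue, The large sample behaviour of the generalized method of moments estimator in misspecified models, *J. Econometrics* 114 (2003).

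[9] B. E. Hansen, S. Lee, Inference for iterated GMM under misspecification, *Econometrica* 89 (2021).

[10] L. P. Hansen, J. Heaton, A. Yaron, Finite-sample properties of some alternative GMM estimators, *J. Bus. Econom. Statist.* 14 (1996).

[11] A. Kenny, E. C. Voldal, F. Xia, P. J. Heagerty, J. P. Hughes, Analysis of stepped wedge cluster randomized trials in the presence of a time-varying treatment effect, *Stat. Med.* 41 (2022).

[12] F. Kleibergen, Z. Zhan, Double robust inference for continuous updating GMM, *Quant. Econ.* 16 (2025).

[13] K.-Y. Liang, S. L. Zeger, Longitudinal data analysis using generalized linear models, *Biometrika* 73 (1986).

[14] A. Qu, B. G. Lindsay, B. Li, Improving generalised estimating equations using quadratic inference functions, *Biometrika* 87 (2000).

[15] X. Ros-Oton, J. Serra, The Pohozaev identity for the fractional Laplacian, *Arch. Ration. Mech. Anal.* 213 (2014).

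[16] G. Savaré, Regularity results for elliptic equations in Lipschitz domains, *J. Funct. Anal.* 152 (1998).

[17] E. Weiszfeld, Sur le point pour lequel la somme des distances de n points donnés est minimum, *Tôhoku Math. J.* 43 (1937).

[18] M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
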